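# Approximability of the metric Multiple Steiner TSP with Order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Multiple Steiner TSP with Order constraints on a complete graph with metric costs. In this setting a single demand is trivial, and the problem without order has a 4-approximation. We show that the full problem is very different. Already for unit costs, it is NP-hard to distinguish instances on $n$ nodes that can be solved with $n^{1+\varepsilon}$ edges from those that need $n^{2-\varepsilon}$. Hence, if $l$ is the largest number of terminals of a demand, there is no polynomial $l^{1-\varepsilon}$-approximation unless P = NP. The same holds for points on a line. Conversely, for every metric and $q$ demands, we give a randomized algorithm with expected ratio $O(l\log 2q)$. When $q$ is polynomial in $l$, the best exponent of $l$ is therefore one, unless NP = RP.

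*Keywords:* IP-over-WDM networks, Steiner TSP, order constraint, metric costs, approximation algorithm, inapproximability.

## 1 Introduction

In an IP-over-WDM network, two node-disjoint logical paths protecting a demand form a cycle of routers. The optical layer has to carry this cycle through the corresponding switches, in the same order. Borne, Mahjoub and Taktak [7] modelled the design of this layer as the *Multilayer Survivable Optical Network Design* problem (MSOND problem), or Multiple Steiner TSP with Order constraints. Each demand is a cyclic sequence of terminals, and one seeks a cheapest subgraph containing, for every demand, a simple cycle that visits its terminals in order. The associated polytope is studied in [7,14], and exact algorithms in [10]. In general graphs, even feasibility for one demand contains the disjoint paths problem.

The polyhedral study in [7] assumes a complete graph, where feasibility is automatic. If the costs also satisfy the triangle inequality, related problems are well approximable. The Ordered TSP has a $(3/2+1/e)$-approximation [4,6]. Metric node-connectivity design has a ratio logarithmic in the largest requirement [8]. Finding few edges that make given node sets connected has a logarithmic ratio [3], and so does an ordered variant [12]. For paths confined to demand-specific edge sets, logarithmic hardness is shown in [13]. It is thus natural to ask: *how much does the triangle inequality help in the MSOND problem?* To our knowledge, this question has not been studied.

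We show that the achievable ratio is essentially linear in the number $l$ of terminals per demand. For metric costs and $q$ demands, a randomized algorithm has expected ratio $O(l\log 2q)$ (Theorem 3.1). A ratio $l^{1-\varepsilon}$ is NP-hard to achieve, even with $q=O(l^2)$ and with unit costs or points on a line (Theorem 4.1). With unit costs the input is just a list of cyclic sequences, so this hardness is due to the orders alone.

Section 2 fixes notation and gives elementary bounds. Section 3 presents the algorithm, and Section 4 the hardness result. Section 5 proves an auxiliary lemma on routing with congestion.

## 2 Notations and first bounds

Let $G=(V,E)$ be a complete graph on $n$ nodes. Edge $uv$ has a positive cost $d(u,v)$, and $d$ is a metric. We write $d(F)$ for the cost of an edge set $F$. Let $K$ be a set of $q$ demands. Demand $k$ is a cyclic sequence of at least 3 and at most $l$ distinct *terminals*. The other nodes form its set $S_k$ of *Steiner nodes*. Two successive terminals form a *section*.

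A set $F\subseteq E$ is a solution if, for each $k$, the sections of $k$ can be routed in $F$ by internally node-disjoint paths whose inner nodes lie in $S_k$. The minimum cost of a solution is denoted by OPT.

The linear relaxation of the formulation in [7] minimizes $\sum_e d(e)y_e$ subject to $0\le x_e^k\le y_e\le 1$ and two conditions. Every node has $x^k$-degree at most 2. For every section of $k$, after deletion of the other terminals of $k$, every cut between its ends has $x^k$-value at least 1. Let LP be its value.

The vector $y$ satisfies the cut relaxation of the Steiner forest problem whose pairs are the sections. By [11], we can therefore compute a forest $\Phi$ connecting the ends of every section, with

$$d(\Phi)\le 2\,\mathrm{LP}\le 2\,\mathrm{OPT}. \tag{1}$$

**Remark 2.1** For one demand, the *ring* joining successive terminals directly is optimal. Hence the union of the rings costs at most $q\,\mathrm{OPT}$. If the orders are dropped, doubling the trees of a 2-approximate Steiner forest and shortcutting them to cycles gives a 4-approximation.

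**Remark 2.2** For unit costs there is a $2l$-approximation. Fix $\min(n,2l)$ nodes and join them to all terminals. If $n\le 2l$, this buys every ring. Otherwise, each demand has $l$ Steiner nodes among the fixed ones, enough for one per section. Finally, OPT is at least the total number of terminal nodes, since each has degree at least two.

For general metrics, the lower bound LP yields only a quadratic ratio.

**Proposition 2.3** *A solution of cost at most $4l(2l+1)\,\mathrm{LP}$ can be found in polynomial time. There are metric instances with $q=O(l^2)$ and $\mathrm{OPT}=\Omega(l^2)\,\mathrm{LP}$.*

**Proof.** Turn each tree of $\Phi$ into a path of at most twice its cost, and join any two nodes at most $2l$ positions apart. Each path edge is spanned by at most $l(2l+1)$ of these edges, so (1) gives the cost bound. Given a demand, colour the Steiner nodes of its path cyclically with $l$ colours. Any $2l$ consecutive nodes contain every colour. So the $j$-th section can be routed through the nodes of colour $j$ between its ends.

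For the second claim, let $V$ consist of two copies of $\mathbb Z_{5m}$, with distance $1/m$ inside a copy and 1 across. Fix a cyclic sequence of $l=6m$ terminals alternating between the copies. The demands are its $25m^2$ images under independent translations of the two copies.

Put $x^k_e=1/(2m)$ on terminal–Steiner edges inside a copy, $x^k_e=1/(4m^2)$ on Steiner–Steiner edges across, and 0 elsewhere. Degrees are at most 2 and each section has a unit flow. Taking $y=\max_k x^k$ gives $\mathrm{LP}=O(1)$.

On the other hand, a demand has only $4m$ Steiner nodes, so at least a third of its sections are routed by a single edge. All edges across occur equally often as sections. Hence $\mathrm{OPT}\ge 25m^2/3$. □

## 3 Approximation algorithm

**Theorem 3.1** *For metric costs, a randomized polynomial algorithm always returns a solution, and its expected cost is $O(l\log 2q)\,\mathrm{OPT}$.*

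By Remark 2.1 we may assume $q>l$. The algorithm buys stars, and routes a section through the centres of one or two of them. Disjointness then becomes a matching condition. Each end of an optimal path supplies its own candidate centres, and the resulting slack allows us to round this matching condition.

### 3.1 Stars and tasks

Put $L=13l$. If $n\ge L$, let $\Gamma(u)$ be a set of $L$ nodes nearest to $u$, including $u$, and let $\sigma(u)=\max_{v\in\Gamma(u)}d(u,v)$. Then

$$|\sigma(u)-\sigma(v)|\le d(u,v). \tag{2}$$

If $n<L$, put $\sigma\equiv\infty$. In both cases, at most $L$ nodes are at distance less than $\sigma(u)$ from $u$.

The next lemma, and its use to build parallel disjoint routes, follow an idea of Cheriyan and Vetta [8].

**Lemma 3.2** *If $n\ge L$, some of the nodes can be coloured with $L$ colours so that, for each node $u$ and colour $i$, there is a node $\varphi_i(u)$ of colour $i$ with $d(u,\varphi_i(u))\le3\sigma(u)$.*

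**Proof.** Scan the nodes $v$ by nondecreasing $\sigma(v)$, and keep $\Gamma(v)$ if it misses all sets kept so far. Colour each kept set bijectively. Every $\Gamma(u)$ meets a kept set $\Gamma(v)$ with $\sigma(v)\le\sigma(u)$. All nodes of that set are within $\sigma(u)+2\sigma(v)$ of $u$. □

A section $(a,b)$ with $\delta=d(a,b)$ is *short* if $\sigma(a)>6\delta$, and *long* otherwise. The *radius* of a short section is the integer power of two in $[2\delta,4\delta)$. By (2), both ends $w$ of a long section satisfy $\sigma(w)\le7\delta$.

We use two kinds of stars $s$, each with a price $c_s$ that is at least its cost.

- A *local star* $[u,r]$ is defined when $r<\sigma(u)$ and $r$ is the radius of some short section. It joins its centre $u$ to all other nodes within distance $r$. Its price is its cost.
- An *access star* $\langle u,v\rangle$ is defined when $n\ge L$ and $v\in\Gamma(u)$. It joins its centre $v$ to all other nodes of $\Gamma(u)\cup\{\varphi_1(u),\dots,\varphi_L(u)\}$. Its price is $6L\sigma(u)$, and $u$ is its *anchor*.

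A demand $k$ has one *task* for each short section and one for each end of each long section. So it has at most $2l$ tasks. The stars *eligible* for a task are as follows.

- For a short section $(a,b)$ of radius $r$, they are the stars $[u,r]$ with $u\in S_k\cup\{a,b\}$ and $\min(d(u,a),d(u,b))<\delta/2$. Such a star is defined, since $\sigma(u)>4\delta$, and it contains $a$ and $b$.
- For an end $w$ of a long section, they are the stars $\langle u,v\rangle$ with $d(w,u)<\sigma(w)/7$ and $v\in\Gamma(u)\cap S_k$.

In the second case, (2) gives

$$d(w,u)<\sigma(u)/6,\qquad \sigma(w)/7>\sigma(u)/8. \tag{3}$$

In particular $w\in\Gamma(u)$, so the star contains the edge $wv$.

### 3.2 A linear program

We take a variable $z_s\ge0$ for each star, and a variable $x_{\tau s}\ge0$ whenever $s$ is eligible for task $\tau$. Write $\tau\in k$ if $\tau$ is a task of demand $k$. Consider the program

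$$\min\sum_s c_sz_s$$

$$\sum_s x_{\tau s}=1\qquad\text{for every task }\tau, \tag{4}$$

$$\sum_{\tau\in k}x_{\tau s}\le z_s\qquad\text{for every star } s \text{ and } k\in K, \tag{5}$$

$$\sum_{\tau\in k}\ \sum_{s\text{ with centre }v}x_{\tau s}\le\frac23\qquad\text{for every }k\in K\text{ and }v\in S_k. \tag{6}$$

**Lemma 3.3** *This program has a solution of value $O(l)\,\mathrm{OPT}$.*

**Proof.** Fix an optimal network and its routings. Let $\rho(u)$ be the total cost of its edges at $u$, so that $\sum_u\rho(u)=2\,\mathrm{OPT}$.

Consider an end $w$ of a section whose ends are at distance $\delta$. Put $R=\delta/2$ if the section is short, and $R=\sigma(w)/7$ if it is long. Follow the path of the section from $w$, and let $X$ be its maximal initial segment of nodes at distance less than $R$ from $w$.

As $R\le\delta$, the other end is not in $X$. The edges from the nodes of $X$ to their successors cost at least $R$ in total, so $\sum_{u\in X}\rho(u)\ge R$. Normalizing $\rho$ on $X$ gives a probability distribution $\lambda$ with $\lambda(u)\le\rho(u)/R$. Within one demand, a node belongs to at most two of the sets $X$.

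For a short section $\tau$ of radius $r$, the two sets $X$ are disjoint. For $u$ in either of them, put

$$x_{\tau,[u,r]}=\lambda(u)/2\le4\rho(u)/r.$$

For an end $\tau$ of a long section of $k$, for $u\in X$ and $v\in\Gamma(u)\cap S_k$, put

$$x_{\tau,\langle u,v\rangle}=\frac{\lambda(u)}{|\Gamma(u)\cap S_k|}\le\frac{\lambda(u)}{12l}\le\frac{\rho(u)}{l\sigma(u)},$$

where the last inequality uses (3). All other $x$-variables are zero. Then (4) holds, and (5) holds with

$$z_{[u,r]}=\frac{8\rho(u)}r,\qquad z_{\langle u,v\rangle}=\frac{2\rho(u)}{l\sigma(u)}.$$

A Steiner node lies on at most one path of the demand, so short sections contribute at most $1/2$ to (6). The ends of long sections contribute at most $2l/(12l)=1/6$. Thus (6) holds.

Since radii are powers of two, the local stars with centre $u$ contribute to the objective at most

$$8\rho(u)\sum_{v:\ 0<d(u,v)<\sigma(u)}d(u,v)\sum_{r\ge d(u,v)}\frac1r\ \le\ 16L\rho(u).$$

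The $L$ access stars with anchor $u$ contribute $12L^2\rho(u)/l$. Summing over $u$ proves the lemma. □

### 3.3 Rounding and routing

We solve the program and apply randomized rounding [15]. Buy each star $s$ independently with probability $p_s=\min(1,\gamma z_s)$, where $\gamma$ is a sufficiently large constant times $\log(lq)$.

**Lemma 3.4** *With probability at least $1-1/q$, every task can be assigned a bought eligible star so that, for each demand $k$, no node of $S_k$ is the centre for two tasks of $k$.*

**Proof.** Let $x'_{\tau s}=x_{\tau s}/p_s$ if $s$ is bought, and $x'_{\tau s}=0$ otherwise. Evaluate a left-hand side of (4) or (6) at $x'$. Its mean is its value at $x$, which is at most 1. Stars with $p_s=1$ contribute a constant. By (5), the other stars contribute independent terms in $[0,1/\gamma]$, of total variance at most $1/\gamma$. By Bernstein's inequality, a deviation of at least $1/6$ has probability at most $2e^{-\gamma/76}$.

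A task has at most $L^2$ eligible stars, so there are only $O(ql^3)$ nonempty sums. Hence, with probability at least $1-1/q$, all sums (4) are at least $5/6$ and all sums (6) are at most $5/6$.

Suppose this happens, and fix $k$. A task with a bought eligible star centred at a terminal takes that star. Every other task sends $x'$-weight at least $5/6$ to centres in $S_k$, and each centre receives at most $5/6$. Hall's theorem gives distinct centres for these tasks. □

**Proof of Theorem 3.1.** The assignment of Lemma 3.4 can be sought by bipartite matching. If it does not exist, return the union of the rings. This adds at most OPT to the expected cost.

Otherwise, let $A$ be the set of anchors of the bought access stars, and put $\sigma(A)=\sum_{u\in A}\sigma(u)$. It remains to connect these stars.

Form a bipartite graph between the trees of $\Phi$ and $A$. Join a tree $Y$ to $u\in A$ if $Y$ contains an end $w$ of a long section with $d(w,u)<\sigma(w)/7$. Give this link the length $d(w,u)$, for one such $w$. The length is at most $\sigma(u)$ by (3). It is also at most $d(Y)$, because $Y$ contains both ends of the section.

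Take a rooted spanning tree in each component of this bipartite graph, and charge each link to its child end. The chosen links have total length at most $d(\Phi)+\sigma(A)$. Adding the corresponding edges $wu$ with $w\ne u$ to $\Phi$ gives an auxiliary graph $\Phi'$ of cost at most $4\,\mathrm{OPT}+\sigma(A)$.

In each component of $\Phi'$, list the anchors as $u_1,u_2,\dots$ so that $\sum_jd(u_j,u_{j+1})$ is at most twice the cost of the component. For every colour $i$ and every $j$, buy the edge $\varphi_i(u_j)\varphi_i(u_{j+1})$, unless its ends coincide. By Lemma 3.2, these edges cost at most

$$L\,\bigl(2d(\Phi')+6\sigma(A)\bigr)\le8L\,\bigl(\mathrm{OPT}+\sigma(A)\bigr).$$

Return them together with the bought stars. The total price of these stars is at least $6L\sigma(A)$, and its expectation is $O(\gamma l)\,\mathrm{OPT}$ by Lemma 3.3. As $q>l$, the cost bound follows.

To check feasibility, fix a demand. A short section $(a,b)$ assigned $[u,r]$ is routed along $a,u,b$, or along the edge $ab$ if $u\in\{a,b\}$.

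The terminals and assigned centres of the demand carry at most $3l$ colours. Give each long section its own colour among the remaining ones. Suppose a long section $(a,b)$ has colour $i$, and its ends are assigned $\langle u,v\rangle$ and $\langle u',v'\rangle$. Then $u$ and $u'$ lie in the same component of $\Phi'$. So we can route the section along

$$a,\ v,\ \varphi_i(u),\ \dots,\ \varphi_i(u'),\ v',\ b,$$

where the middle part is a path, possibly a single node, of colour $i$. All these paths are internally disjoint and have only Steiner inner nodes. □

## 4 Hardness of approximation

**Theorem 4.1** *Let $0<\varepsilon<1/2$. For unit costs on the complete graph, it is NP-hard to distinguish $\mathrm{OPT}\le n^{1+\varepsilon}$ from $\mathrm{OPT}\ge n^{2-\varepsilon}$. Moreover, approximation within $n^{1-\varepsilon}$, and hence within $l^{1-\varepsilon}$, is NP-hard both for unit costs and for distinct integer points on a line. All of this holds with $l\ge n/2$ and $q\le n^2$.*

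We reduce from routing with congestion in undirected graphs.

**Lemma 4.2** *Fix an integer $\kappa\ge1$. Given a simple graph $J$ and pairs $(s_j,t_j)$, $j=1,\dots,m$, it is NP-hard to distinguish between the following cases:*

(Y) *the pairs can be joined by edge-disjoint paths;*

(N) *for every choice of paths joining the pairs, some edge lies on more than $\kappa$ of them.*

Andrews et al. [1], building on Andrews and Zhang [2], proved this gap even for slowly growing $\kappa$, assuming that NP has no zero-error quasi-polynomial algorithms. We claim no novelty for the lemma. Since we use it under the assumption P ≠ NP, Section 5 gives a deterministic version of their approach for constant $\kappa$.

Our reduction places many copies of the routing instance on the same nodes, one for each demand. Edges that follow $J$ are shared by many copies. An edge that jumps between distant parts of $J$ is useful to only one.

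**Proof of Theorem 4.1.** Choose $\kappa$ with $2/(\kappa+1)\le\varepsilon$, and take an instance of Lemma 4.2. By attaching new pendant edges, we may assume that the $s_j$ and $t_j$ are leaves on $2m$ distinct edges. Let $N=|V(J)|+|E(J)|$, and choose a prime $p$ with $6\kappa^2N^2\le p\le12\kappa^2N^2$. Write $[i]=\{1,\dots,i\}$, and identify $V(J)\times[\kappa]$ with a subset of the field $\mathbb F_p$.

*Nodes.* Orient $J$ arbitrarily. For an edge $e=(u,v)$ and $i\in[\kappa]$, put

$$X(e,i)=\bigl(\{u\}\times[\kappa+1-i]\bigr)\cup\bigl(\{v\}\times[i]\bigr).$$

This set has $\kappa+1$ elements. The *class* $(e,i)$ has one node for each function $X(e,i)\to\mathbb F_p$, and different classes are disjoint. We call $(e,1)$ the class of $e$ *at $u$*, and $(e,\kappa)$ its class *at $v$*. Number the nodes class by class, and add further nodes $o_0,\dots,o_m$. Then

$$p^{\kappa+1}\le n\le2\kappa Np^{\kappa+1},\qquad p^2\le n^{\varepsilon}. \tag{7}$$

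*Demands.* There is one demand for each polynomial $f$ over $\mathbb F_p$ of degree at most $2\kappa+1$. In class $(e,i)$, the polynomial $f$ *selects* the node given by its restriction to $X(e,i)$. Let $a_j$ and $b_j$ be the selected nodes in the classes at $s_j$ and at $t_j$. The demand is the cyclic sequence

$$o_0,a_1,b_1,o_1,\ \dots,\ a_m,b_m,o_m,\ \text{all unselected class nodes in increasing order}.$$

Its Steiner nodes are the remaining selected nodes. We have $q=p^{2\kappa+2}\le n^2$ and $l\ge n-\kappa N\ge n/2$. The construction is polynomial for fixed $\kappa$.

*Case* (Y). Call two distinct classes *neighbours* if they are $(e,i)$ and $(e,i+1)$, or if both are at the same node of $J$. The union of their sets $X$ has $\kappa+2$ elements. Buy the following edges:

- all edges incident with $o_0,\dots,o_m$;
- all edges between class nodes whose numbers differ by at most 3;
- for each pair of neighbouring classes, the $p^{\kappa+2}$ edges joining functions that agree on their common domain.

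Fix $f$. No three consecutively numbered nodes are selected. So the first two groups route every section other than the $(a_j,b_j)$ by a single edge.

To route $(a_j,b_j)$, follow the $j$-th path in $J$. For each of its edges, visit the $\kappa$ selected nodes in the direction of travel. Successive nodes lie in neighbouring classes and are restrictions of $f$, so they are joined by an edge of the third group. Edge-disjoint paths of $J$ give node-disjoint routes. Therefore

$$\mathrm{OPT}\le(m+4)n+\kappa^2N^2p^{\kappa+2}\le p^2n\le n^{1+\varepsilon}.$$

*Case* (N). Call an edge of $G$ *remote* if it joins classes $(e,i)$ and $(e',i')$ such that $e$ and $e'$ have no common end. Consider any solution and any demand $f$. The routes of the sections $(a_j,b_j)$ are node-disjoint and contain only selected nodes.

Suppose that none of them uses a remote edge. Then the edges of $J$ whose classes are met by the $j$-th route form a connected subgraph containing $s_j$ and $t_j$. Each edge of $J$ has only $\kappa$ selected nodes, so it lies in at most $\kappa$ of these subgraphs. This contradicts (N).

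Thus, for every $f$, the solution contains a remote edge whose two ends are selected by $f$. These ends prescribe the values of $f$ at $2\kappa+2$ distinct points, so they determine $f$. By (7), the number of remote edges in the solution is at least

$$p^{2\kappa+2}\ge\frac{n^2}{4\kappa^2N^2}\ge\frac{n^2}p\ge n^{2-\varepsilon}.$$

*Points on a line.* Put $o_0,\dots,o_m$ at $0,\dots,m$. Put the nodes of the $j$-th class at consecutive integers starting from $2jp^{\kappa+1}$. Every remote edge now costs at least $p^{\kappa+1}$, and every edge costs at most $p^{\kappa+2}$.

For either cost function, the ratio between the bounds in cases (N) and (Y) is at least $n/p^4\ge n^{1-2\varepsilon}$. As $\varepsilon$ is arbitrary, the theorem follows. □

## 5 Routing with constant congestion

This section proves Lemma 4.2. As in [1,2], high girth makes unintended paths long, and a count of edges shows that few paths can be long. Here randomness is needed only for a template of constant size.

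We use the following form of Label Cover hardness [5,9,16]. For every $\eta>0$ there are constants $\nu$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph $(U,W)$ of maximum degree at most $\Delta$, in which all nodes of $U$ have the same positive degree, with a map $\pi_{uw}:[\nu]\to[\nu]$ on each edge. A labelling $\lambda$ satisfies $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. One must decide whether some labelling satisfies all edges, or every labelling satisfies a fraction less than $\eta$. We take $\eta=1/(2\kappa)$.

*Conflicts.* A *conflict* is a set of $\kappa+1$ pairs $(u,\lambda)\in U\times[\nu]$ whose nodes $u$ are distinct and have a common neighbour $w$ at which the values $\pi_{uw}(\lambda)$ are pairwise distinct. There are at most $C_0|U|$ conflicts, for an integer $C_0$ depending only on $\kappa$.

In a negative instance, every labelling of at least half of $U$ contains a conflict. Otherwise each $w$ would see at most $\kappa$ values, and choosing the most frequent one would satisfy at least a fraction $1/(2\kappa)$ of the edges. By removing conflicts one at a time, we obtain:

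(∗) *In a negative instance, every labelling of at least $3|U|/4$ nodes of $U$ contains at least $|U|/(4\kappa+4)$ conflicts.*

*The template.* Colour $U$ by a map $\chi$ into a set $\Lambda$ of constant size, so that distinct nodes at distance at most 4 have different colours. A *type* is a set of $\kappa+1$ pairs in $\Lambda\times[\nu]$ with distinct colours. Through $\chi$, each conflict has a type. Put

$$\beta=(2\nu)^{-\kappa-1},\quad C=\nu+(\kappa+2)C_0,\quad h=32\kappa(\kappa+1)C/\beta,\quad g=8\kappa Ch.$$

We claim that there are an integer $M$ and, for each type $\theta$, a family of at most $hM$ *tuples* $\xi:\theta\to[M]$, with two properties.

(a) Any product of subsets of $[M]$ indexed by $\theta$, each of size at least $M/(2\nu)$, contains at least $\beta hM/2$ tuples of type $\theta$.

(b) Join each tuple $\xi$, of any type $\theta$, to the points $(i,\xi(i,\lambda))\in\Lambda\times[M]$ with $(i,\lambda)\in\theta$. The resulting bipartite graph $I_0$ has girth greater than $2g+2$.

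To see this, draw $hM$ independent uniform tuples of each type. By Chernoff's bound, a fixed product receives fewer than $3\beta hM/4$ of them with probability at most $e^{-\beta hM/32}\le e^{-(\kappa+1)M}$. There are at most $2^{(\kappa+1)M}$ products for each type.

For fixed $j$, there are $O(M^{2j})$ possible cycles of length $2j$ in $I_0$, each present with probability at most $M^{-2j}$. So the expected number of cycles of length at most $2g+2$ stays bounded as $M$ grows. For large $M$, deleting one tuple from each such cycle gives (a) and (b) with positive probability. The template depends only on $\kappa$, so it is a fixed part of the reduction.

*The graph $J$.* An *agent* is an element of $U\times[M]$. For each conflict and each tuple $\xi$ of its type, create a *shared edge* on two new nodes. Assign it to the $\kappa+1$ triples $(u,\xi(\chi(u),\lambda),\lambda)$, where $(u,\lambda)$ ranges over the conflict.

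Each agent $\alpha=(u,x)$ has a pair of new nodes $s_\alpha,t_\alpha$ to be joined, and one *track* between them for each label $\lambda$. The track begins with a path of $h$ new edges. It then traverses the shared edges assigned to $(u,x,\lambda)$, each followed by one new edge. Let $\Theta_\alpha$ be the union of these $\nu$ internally disjoint tracks, and let $J$ be the union of all $\Theta_\alpha$. Then $|E(J)|\le ChM|U|$.

Let $I$ be the incidence graph between agents and shared edges. Map an agent $(u,x)$ to $(\chi(u),x)$, and a shared edge to its tuple. This homomorphism from $I$ to $I_0$ is injective on each neighbourhood, because two conflicts of the same type involving the same node $u$ coincide, by the choice of $\chi$. Hence $I$ also has girth greater than $2g+2$. In particular, $J$ is simple.

*Positive instances.* Let each agent $(u,x)$ use the track of the label of $u$ in a satisfying labelling. At most one pair of any conflict agrees with this labelling. So the paths are edge-disjoint.

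*Excursions.* An *excursion* from $\Theta_\alpha$ is a path with two distinct ends in $\Theta_\alpha$, and with no edge or inner node in $\Theta_\alpha$. A node common to two graphs $\Theta$ is an end of a shared edge that belongs to both. Thus an excursion with at most $g$ edges gives a walk of length at most $2g$ in $I-\alpha$ between shared edges of $\Theta_\alpha$. By the girth of $I$, these shared edges coincide. So the excursion joins the two ends of one shared edge, and we say that it *bypasses* that edge.

Shared edges form a matching, so every cycle of $J$ contains a non-shared edge of some $\Theta_\alpha$. If the cycle has at most $g$ edges, replacing its excursions by the bypassed edges gives a cycle of $\Theta_\alpha$, which has at least $2h$ edges. Since $g\ge2h$, the girth of $J$ is at least $2h$. Consequently, every bypassing excursion has at least $h$ edges.

Likewise, replacing the excursions of an $s_\alpha$–$t_\alpha$ path with at most $g$ edges gives a track of $\alpha$. We say that the path *follows* this track.

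*Negative instances.* Suppose that all pairs are joined by paths, with at most $\kappa$ paths on each edge. Their total length is at most $\kappa ChM|U|$. So at most $M|U|/8$ paths are longer than $g$. It follows that at least $3|U|/4$ nodes $u$ have at least $M/2$ agents whose paths follow a track. Give each such $u$ a label whose track is followed by at least $M/(2\nu)$ of its agents.

By (∗) and (a), at least $\beta hM|U|/(8\kappa+8)$ shared edges lie on $\kappa+1$ followed tracks. Each of them is bypassed by at least one path, and the excursions of a path are edge-disjoint. The total length is therefore at least

$$\frac{\beta h^2M|U|}{8\kappa+8}=4\kappa ChM|U|,$$

a contradiction. This proves Lemma 4.2. □

## 6 Concluding remarks

We have studied how well the Multiple Steiner TSP with Order constraints can be approximated under the triangle inequality. A randomized algorithm achieves expected ratio $O(l\log 2q)$. A ratio $l^{1-\varepsilon}$ is impossible in polynomial time unless P = NP, or unless NP = RP for randomized algorithms. The hard instances have $q=O(l^2)$, so the two bounds have the same exponent on them. For unit costs, the simple $2l$-approximation of Remark 2.2 already has the best exponent.

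We do not know whether the factor $\log 2q$ can be removed for general metrics. When the number of demands is exponential in $l$, our best bound is the ratio $O(l^2)$ of Proposition 2.3.

## References

[1] Andrews, M., Chuzhoy, J., Guruswami, V., Khanna, S., Talwar, K. and L. Zhang, *Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs*, Combinatorica **30** (2010), 485–520.

[2] Andrews, M. and L. Zhang, *Hardness of the undirected congestion minimization problem*, SIAM J. Comput. **37** (2007), 112–131.

[3] Angluin, D., Aspnes, J. and L. Reyzin, *Network construction with subgraph connectivity constraints*, J. Comb. Optim. **29** (2015), 418–432.

[4] Armbruster, S., Mnich, M. and M. Nägele, *A (3/2 + 1/e)-approximation algorithm for Ordered TSP*, In: APPROX/RANDOM 2024, LIPIcs **317**, article 1.

[5] Arora, S., Lund, C., Motwani, R., Sudan, M. and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM **45** (1998), 501–555.

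[6] Böhm, M., Friggstad, Z., Mömke, T. and J. Spoerhase, *Approximating traveling salesman problems using a bridge lemma*, In: SODA 2025.

[7] Borne, S., Mahjoub, A.R. and R. Taktak, *A branch-and-cut algorithm for the Multiple Steiner TSP with Order constraints*, Electron. Notes Discrete Math. **41** (2013), 487–494.

[8] Cheriyan, J. and A. Vetta, *Approximation algorithms for network design with metric costs*, SIAM J. Discrete Math. **21** (2007), 612–636.

[9] Feige, U., *A threshold of ln n for approximating set cover*, J. ACM **45** (1998), 634–652.

[10] Gabrel, V., Mahjoub, A.R., Taktak, R. and E. Uchoa, *The Multiple Steiner TSP with order constraints: complexity and optimization algorithms*, Soft Computing **24** (2020).

[11] Goemans, M.X. and D.P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput. **24** (1995), 296–317.

[12] Huang, Y., Janardhanan, M.V. and L. Reyzin, *Network construction with ordered constraints*, arXiv:1702.07292 (2017).

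[13] Kakimura, N., Madarasi, P., Matuschke, J. and K. Varga, *Simultaneous network design with restricted link usage*, arXiv:2507.09426 (2025).

[14] Mahjoub, A.R., Taktak, R. and E. Uchoa, *The multiple Steiner TSP with cyclic order on terminals: valid inequalities and polyhedra*, J. Comb. Optim. **49** (2025), article 89.

[15] Raghavan, P. and C.D. Thompson, *Randomized rounding: a technique for provably good algorithms and algorithmic proofs*, Combinatorica **7** (1987), 365–374.

[16] Raz, R., *A parallel repetition theorem*, SIAM J. Comput. **27** (1998), 763–803.
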